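\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bary}{bar}

\begin{document}

\title[Semimartingale Transport with Unbounded Characteristics]{Semimartingale Optimal Transport with Jumps: Unbounded Characteristics and the Sharp Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
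\keywords{Coercivity; Kantorovich duality; L\'evy triplet; Osgood condition; semimartingale optimal transport.}
\subjclass[2020]{49Q22, 60G44, 60J76, 49J45, 93E20.}

\begin{abstract}
We prove existence and Kantorovich duality for optimal transport along discontinuous semimartingales whose characteristics are not restricted to a compact set. The cost may be path-dependent, infinite-valued and merely measurable in time. The uniform bound, the small-jump condition and the moment condition of earlier work are replaced by growth conditions on the cost, and compactness is drawn from the terminal marginal. We also determine exactly how much growth is needed. Consider the costs that dominate a Young function $\Psi$ of the drift, diffusion and small jumps, plus a Young function $\Phi$ of the intensity of large jumps. Duality holds for all of them if and only if existence does, and if and only if $\Psi$ is superlinear and $\int_1^\infty r^{-2}\log^+\Phi(r)\,\dd r=\infty$. In particular superlinear coercivity, which suffices for continuous paths, does not suffice with jumps.
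\end{abstract}

\maketitle

\section{Introduction}
The Monge--Kantorovich problem asks for the cheapest coupling of two probability measures $\mu_0,\mu_1$ on $\R^d$. For a nonnegative lower semicontinuous cost, an optimal coupling exists and the optimal value has a dual representation; see \cite{Villani}. Both facts rest on the compactness of the set of couplings, which comes from the marginals alone. In dynamic versions of the problem, starting with Benamou and Brenier \cite{BB}, one optimises over laws of entire paths, and compactness requires additional hypotheses.

Mikami and Thieullen \cite{MT} proved duality for transport by a Brownian motion with controlled drift. Tan and Touzi \cite{TT} also allowed the diffusion matrix to be controlled; see \cite{BP} for a proof through weak transport. Jumps were introduced by Liu and Neufeld \cite{LN}, who considered
\begin{equation}\label{intro}
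\inf\Bigl\{\E\Bigl[\int_0^1L(t,X,b_t,c_t,F_t)\,\dd t\Bigr]\Bigm| X_0\sim\mu_0,\ X_1\sim\mu_1\Bigr\}.
\end{equation}
Here the differential characteristics $(b,c,F)$ of the semimartingale $X$ take values in a closed convex set $\Theta$ such that
\begin{gather}
\sup_{(b,c,F)\in\Theta}\Bigl\{|b|+|c|+\int(|z|^2\wedge|z|)\,F(\dd z)\Bigr\}<\infty,\tag{B}\label{B}\\
\lim_{\delta\downarrow0}\sup_{(b,c,F)\in\Theta}\int_{\{|z|\le\delta\}}|z|^2\,F(\dd z)=0.\tag{J}\label{J}
\end{gather}
The closest result to ours is due to Hou and Liu \cite[Theorems~2.5 and~2.6]{HL}. They keep \eqref{B} and \eqref{J}, and only require $L$ to be measurable, lower semicontinuous in the path and the characteristics, and convex in the characteristics. When $F\equiv0$, they replace \eqref{B} by superlinear growth of $L$ \cite[Proposition~2.8]{HL}. Other recent duality theorems concern continuous paths: \cite{CCLR} treats calibration constraints with bounded characteristics, and \cite{HLMPT} treats a particular cost of linear growth in the diffusion matrix.

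Conditions \eqref{B} and \eqref{J} force $\Theta$ to be compact. They exclude unbounded jump intensities, Cauchy jumps, coefficients of linear growth and entropic costs. It is natural to expect that superlinear growth can replace them, as it does for continuous paths. This turns out to be false. A process may jump arbitrarily far away and later jump back, and such excursions are invisible in the marginals. To be sure of returning by time $1$, however, the process needs an exploding jump intensity. Whether it can afford this depends on the growth of the cost.

Our first contribution (Theorems~\ref{main1} and~\ref{main2}) is existence and duality without \eqref{B} and \eqref{J}. We assume superlinear growth locally in space, a linear bound on suitably rescaled characteristics, and an Osgood condition on the cost of jumping back from infinity. The cost may equal $+\infty$, so the constraint on the characteristics may depend on time and on the path. Under these assumptions, laws with a given starting point and bounded cost need not be tight. The main new estimate, Proposition~\ref{confine}, recovers tightness from the terminal law.

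Our second contribution shows in three ways that these results are sharp.
\begin{itemize}
\item \textbf{The exact growth condition} (Theorem~\ref{sharp}). Let $\Psi,\Phi$ be Young functions, and consider the costs satisfying
\[
L\ge\Psi\Bigl(|b|+\tr c+\int_{\{|z|\le1\}}|z|^2F(\dd z)\Bigr)+\Phi\bigl(F(|z|>1)\bigr).
\]
Each of duality, existence and lower semicontinuity of the value holds throughout this class if and only if
\begin{equation}\label{threshold}
\lim_{r\to\infty}\frac{\Psi(r)}r=\infty\qquad\text{and}\qquad\int_1^\infty\frac{\log^+\Phi(r)}{r^2}\,\dd r=\infty.
\end{equation}
Thus growth of $\Phi$ like $\exp(r/\log r)$ is enough, while growth like $\exp(r/\log^2r)$, or like any power, is not.
\item \textbf{A criterion for a single cost} (Theorem~\ref{criterion}). For a locally superlinear cost, the conclusion of Proposition~\ref{confine} is necessary and sufficient for existence and lower semicontinuity to hold under all bounded continuous perturbations.
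\item \textbf{The role of the filtration} (Proposition~\ref{anticip}). In \cite{LN,HL} the characteristics are computed in the filtration of $X$, and the stated hypotheses allow $L$ to depend on the future of the path. In that generality there can be a duality gap, even under \eqref{B} and \eqref{J}. We obtain duality in the filtration of $X$ for non-anticipative costs, to which a functional of the whole path may be added. If the filtration is left free, no such restriction is needed.
\end{itemize}

Several ingredients are borrowed. The passage from lower semicontinuity to duality follows \cite{MT,TT,LN,HL}. The enlarged space is that of relaxed control theory \cite{ENJ,HaL}, and the use of Balder's semicontinuity theory to avoid time regularity is taken from \cite{HL}. That \eqref{J} can be avoided by working with the modified second characteristic was observed, for compactness under \eqref{B}, in \cite[Theorem~2.8]{LN}. We do not consider the viscosity and Fokker--Planck formulations of \cite{HL}.

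Section~\ref{s2} sets up the problem and states the existence and duality theorems. Section~\ref{s3} contains the compactness argument, and Section~\ref{s4} the sharpness results. Section~\ref{s5} gives applications to constraints of linear growth, entropic costs, Markovian optimisers and martingale transport.

\section{The semimartingale transport problem}\label{s2}
Let $\Omega=\mathbb D([0,1],\R^d)$ carry the $J_1$-topology and the canonical filtration $\mathbb F=(\mathcal F_t)$, and put $\|\omega\|=\sup_t|\omega_t|$. The maps $\omega\mapsto\omega_0,\ \omega_1,\ \|\omega\|$ are continuous. For a Polish space $E$, the set $\mathcal P(E)$ of probability measures carries the weak topology. We write $\mu(f)=\int f\,\dd\mu$.

We fix a continuous truncation function $h$ with $|h(z)|\le|z|$, with $h(z)=z$ for $|z|\le\frac12$, and with $h(z)=0$ for $|z|\ge1$. Another continuous choice amounts to an affine change of the drift variable. Let $\T$ be the convex cone of L\'evy triplets $\theta=(b,c,F)$. For $f\in C_b^2(\R^d)$ and $u\in\R^d$, set
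\begin{align*}
|\theta|&:=|b|+\tr c+\int(1\wedge|z|^2)\,F(\dd z),\\
\mathscr L^\theta f(x)&:=b\cdot Df(x)+\tfrac12c\cdot D^2f(x)+\int\bigl[f(x+z)-f(x)-Df(x)\cdot h(z)\bigr]F(\dd z),\\
\psi_\theta(u)&:=iu\cdot b-\tfrac12u\cdot cu+\int\bigl[e^{iu\cdot z}-1-iu\cdot h(z)\bigr]F(\dd z).
\end{align*}
For $s\ge1$, let $|\theta|_s$ be the size of the triplet with exponent $\psi_\theta(\cdot/s)$, that is,
\[
|\theta|_s:=\Bigl|\frac bs+\int\Bigl[h\Bigl(\frac zs\Bigr)-\frac{h(z)}s\Bigr]F(\dd z)\Bigr|+\frac{\tr c}{s^2}+\int\Bigl(1\wedge\frac{|z|^2}{s^2}\Bigr)F(\dd z).
\]
The integrand in square brackets is bounded by $2|z|/s$ and vanishes unless $\frac12<|z|<s$. This and Taylor's formula give, with $C_0$ depending only on $d$,
\begin{equation}\label{basic}
\frac{|\theta|}{5s^2}\le|\theta|_s\le9|\theta|,\qquad\bigl|\mathscr L^\theta[f(\cdot/s)]\bigr|\le C_0\|f\|_{C^2}|\theta|_s .
\end{equation}

We give $\T$ the topology of weak convergence of the associated infinitely divisible laws. These laws form a closed subset of $\mathcal P(\R^d)$ \cite[Lemma~7.8]{Sato}, so $\T$ is Polish. Put $\tilde c=c+\int hh^\top\dd F$. By \cite[VII.2.7--2.9]{JS}, $\theta_n\to\theta$ if and only if
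\begin{equation}\label{conv}
b_n\to b,\qquad\tilde c_n\to\tilde c,\qquad F_n(g)\to F(g)
\end{equation}
for all $g\in C_b(\R^d)$ vanishing near $0$, and a fixed countable family $(g_i)$ of such functions suffices. Hence $\varphi(\theta):=(b,\tilde c,(F(g_i))_i)$ is an affine homeomorphism of $\T$ onto a Borel subset of $\R^{\N}$. The functions $|\theta|$ and $\psi_\theta(u)$ are continuous in $\theta$. Each coordinate of $\varphi(\theta)$ is bounded by a multiple of $|\theta|$, and so is $|\psi_\theta(u)|$, locally uniformly in $u$.

\begin{de}
A \emph{plan} $\pi$ consists of a filtered probability space satisfying the usual conditions and a semimartingale $(X_t)_{0\le t\le1}$ on it with absolutely continuous characteristics. We denote its predictable differential characteristics by $\theta_t=(b_t,c_t,F_t)$. The plan is \emph{canonical} if $X$ is the coordinate process on $\Omega$ and the filtration is the usual augmentation of $\mathbb F$. We write $\Pi(\mu_0)$ for the plans with $X_0\sim\mu_0$, and $\Pi(\mu_0,\mu_1)$ for those which also satisfy $X_1\sim\mu_1$.
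\end{de}

By \cite[Theorem~II.2.42]{JS}, an adapted c\`adl\`ag process $X$ and a predictable process $\theta$ with $\int_0^1|\theta_t|\,\dd t<\infty$ a.s.\ form a plan if and only if
\begin{equation}\label{MP}
e^{iu\cdot X_t}-\int_0^te^{iu\cdot X_s}\psi_{\theta_s}(u)\,\dd s
\end{equation}
is a local martingale for each $u\in\R^d$.

Given a Borel function $L:[0,1]\times\Omega\times\T\to[0,+\infty]$, we study
\begin{equation}\label{SOT}
V(\mu_0,\mu_1):=\inf_{\pi\in\Pi(\mu_0,\mu_1)}J(\pi),\qquad J(\pi):=\E\Bigl[\int_0^1L(t,X,\theta_t)\,\dd t\Bigr],
\end{equation}
where $\inf\emptyset=+\infty$. A constraint $\theta_t\in\Theta$ is imposed by setting $L=+\infty$ off $\Theta$. The infimum over canonical plans is denoted by $V^{\rm can}$; this is the value studied in \cite{LN,HL}. We call $L$ \emph{causal} if
\[
L(t,\omega,\theta)=L_0(t,\omega_{\cdot\wedge t},\theta)+G(t,\omega)
\]
for some Borel functions $L_0,G$ with values in $[0,+\infty]$.

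We use one regularity assumption and two growth assumptions.

\begin{ass}\label{L}
$L$ is Borel and convex in $\theta$. For each $\omega\in\Omega$ and almost every $t$ (the null set may depend on $\omega$), the function $L(t,\cdot,\cdot)$ is lower semicontinuous at every point of $\{\omega\}\times\T$.
\end{ass}

The exceptional times allow for costs $\ell(t,\omega_t,\theta)$ with $\ell(t,\cdot,\cdot)$ lower semicontinuous, although $\omega\mapsto\omega_t$ is discontinuous at paths which jump at $t\in(0,1)$.

\begin{ass}\label{C}
For each $k\in\N$ there is an integrable $a_k:[0,1]\to[0,\infty)$ such that
\[
k|\theta|\le L(t,\omega,\theta)+a_k(t)\qquad\text{whenever }|\omega_t|\le k.
\]
\end{ass}

\begin{ass}\label{R}
There are a constant $K>0$, an integrable $\gamma:[0,1]\to[0,\infty)$ and a continuous nondecreasing $H:[0,\infty)\to[1,\infty)$ with
\begin{equation}\label{osgood}
\int_0^\infty\frac{\dd p}{H(p)}=\infty
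\end{equation}
such that the following hold.
\begin{itemize}
\item[(1)] $|\theta|_{1+|\omega_t|}\le KL(t,\omega,\theta)+\gamma(t)$ for all $(t,\omega,\theta)$.
\item[(2)] For all $p,r\in\N$ there is $R(p,r)<\infty$ such that
\[
p\,F(\{z:|\omega_t+z|\le r\})\le L(t,\omega,\theta)+\gamma(t)H(p)\qquad\text{whenever }|\omega_t|\ge R(p,r).
\]
\end{itemize}
\end{ass}

Part (2) only concerns jumps from far away into a fixed ball. Neither part imposes moments or uniform tail decay on the L\'evy measures.

\begin{rem}\label{compare}
The hypotheses of \cite[Theorems~2.5 and~2.6]{HL} imply ours. There $\Theta$ satisfies \eqref{B} and \eqref{J}, and closedness and semicontinuity refer to \eqref{conv} with $c$ in place of $\tilde c$. If $\theta_n\in\Theta$ and $\theta_n\to\theta$ in $\T$, then \eqref{J} gives $\int hh^\top\dd F_n\to\int hh^\top\dd F$, whence $c_n\to c$. So $\Theta$ is closed in $\T$, and the cost extended by $+\infty$ satisfies Assumption~\ref{L}. As $|\theta|$ is bounded on $\Theta$, Assumptions~\ref{C} and~\ref{R} hold with constant $a_k$ and $\gamma$, with $R(p,r)=r+1$ and with $H(p)=1+p$. The hypotheses of \cite[Proposition~2.8]{HL} also imply ours, since Assumption~\ref{R}(2) is void when $F\equiv0$.
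\end{rem}

The following theorem is proved in Section~\ref{s3}.

\begin{thm}\label{main1}
Under Assumptions~\ref{L}, \ref{C} and~\ref{R}, the function $V$ is convex and lower semicontinuous on $\mathcal P(\R^d)\times\mathcal P(\R^d)$, and the infimum in \eqref{SOT} is attained whenever it is finite.
\end{thm}

The dual problem is
\begin{gather}
\mathcal V(\mu_0,\mu_1):=\sup_{\lambda_1\in C_b(\R^d)}\bigl\{\mu_0(\lambda_0^{\lambda_1})-\mu_1(\lambda_1)\bigr\},\label{dual}\\
\lambda_0^{\lambda_1}(x):=\inf_{\pi\in\Pi(\delta_x)}\bigl\{J(\pi)+\E[\lambda_1(X_1)]\bigr\}.\label{lambda}
\end{gather}
The function $\lambda_0^{\lambda_1}$ is bounded below. For a general cost, $\mu_0(\lambda_0^{\lambda_1})$ may be read as an outer integral.

\begin{thm}\label{main2}
Under Assumptions~\ref{L}, \ref{C} and~\ref{R}, each $\lambda_0^{\lambda_1}$ is universally measurable and
\[
V(\mu_0,\mu_1)=\mathcal V(\mu_0,\mu_1)\qquad\text{for all }\mu_0,\mu_1\in\mathcal P(\R^d).
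\]
If $L$ is causal, then restricting \eqref{SOT} and \eqref{lambda} to canonical plans does not change their values, and an optimal canonical plan exists whenever $V(\mu_0,\mu_1)<\infty$.
\end{thm}

\begin{proof}
We have $\lambda_0^{\lambda_1}(x)=\inf_{\nu}\{V(\delta_x,\nu)+\nu(\lambda_1)\}$. By Theorem~\ref{main1}, the strict sublevel sets of $\lambda_0^{\lambda_1}$ are therefore projections of Borel sets, hence universally measurable. The inequality $\mathcal V\le V$ is Lemma~\ref{lift}(3) below.

For the converse, extend $V$ by $+\infty$ to pairs of finite signed measures, in duality with $C_b(\R^d)\times C_b(\R^d)$. The pairs of probability measures form a closed convex set, so the extension is convex and lower semicontinuous. By the Fenchel--Moreau theorem it is the supremum of its continuous affine minorants. On pairs of probability measures, such a minorant has the form $(\nu_0,\nu_1)\mapsto\nu_0(\phi)-\nu_1(\lambda_1)$ with $\phi,\lambda_1\in C_b(\R^d)$. Taking $\nu_0=\delta_x$ and varying $\nu_1$ gives $\phi\le\lambda_0^{\lambda_1}$. Thus every such minorant lies below $\mathcal V$, and $V\le\mathcal V$.

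The last assertion follows from Lemma~\ref{project} below. Its integrability hypothesis holds for every plan of finite cost, by Assumption~\ref{C}.
\end{proof}

\section{Lower semicontinuity and convexity}\label{s3}
We prove Theorem~\ref{main1} in three stages. Subsection~\ref{s31} bounds the paths in terms of the cost and the terminal law. Subsection~\ref{s32} rewrites \eqref{SOT} as a linear problem on an enlarged space. Subsection~\ref{s33} passes to the limit on that space.

\subsection{Confinement by the terminal law}\label{s31}
\begin{de}
The cost $L$ is \emph{confining} if $\lim_{R\to\infty}\sup_\pi\PP(\|X\|>R)=0$ for every family of plans $\pi$ whose costs are bounded and whose initial and terminal laws are tight.
\end{de}

\begin{prop}\label{confine}
A cost satisfying Assumption~\ref{R} is confining.
\end{prop}

\begin{proof}
We construct a submartingale from a time-dependent weight and an average of cut-off functions at widely separated scales. The growth of the weight compensates for jumps across many scales, and the averaging makes all other motion negligible.

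Consider a family of plans with $J(\pi)\le C$ and tight terminal laws, and fix $k\in\N$. By \eqref{osgood}, the relation
\[
\int_k^{p(t)}\frac{\dd q}{H(q+1)}=\int_0^t\gamma(s)\,\dd s
\]
defines a finite, nondecreasing, absolutely continuous function $p$ on $[0,1]$. It satisfies $p(0)=k$ and has derivative $p'(t):=\gamma(t)H(p(t)+1)$ almost everywhere. Choose $r_1\in\N$ with $p(1)\PP(|X_1|>r_1)\le1$ throughout the family. Then choose integers
\[
r_{i+1}\ge\max\bigl\{4r_i,\ R(1,2r_i),\dots,R(\lceil p(1)\rceil,2r_i)\bigr\},\qquad i\ge1.
\]
Let $v:\R^d\to[0,1]$ be smooth, with $v=0$ on $\{|x|\le1\}$ and $v=1$ on $\{|x|\ge2\}$. Put $v_i=v(\cdot/r_i)$ and $C_1=\max\{16,25C_0\|v\|_{C^2}\}$. We claim that, with $x=\omega_t$,
\begin{equation}\label{key}
p'(t)v_i(x)+p(t)\mathscr L^\theta v_i(x)+L(t,\omega,\theta)\ge-C_1p(1)\,|\theta|_{1+|x|}\one_{\{r_i\le|x|<r_{i+1}\}}.
\end{equation}
When $|x|>2r_i$, the function $v_i$ equals $1$ near $x$, so that
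\begin{equation}\label{far}
\mathscr L^\theta v_i(x)\ge-F(\{z:|x+z|\le2r_i\}).
\end{equation}
There are four cases.
\begin{itemize}
\item If $|x|<r_i$, then $v_i$ vanishes near $x$, and $\mathscr L^\theta v_i(x)\ge0$.
\item If $r_i\le|x|<4r_i$, then $s=1+|x|\le5r_i$. Writing $v_i=f(\cdot/s)$, we have $\|f\|_{C^2}\le25\|v\|_{C^2}$, and \eqref{basic} gives $|\mathscr L^\theta v_i(x)|\le C_1|\theta|_s$.
\item If $4r_i\le|x|<r_{i+1}$, then every $z$ counted in \eqref{far} has $|z|\ge|x|/2\ge(1+|x|)/4$. Hence $\mathscr L^\theta v_i(x)\ge-16|\theta|_{1+|x|}$.
\item If $|x|\ge r_{i+1}$, then $v_i(x)=1$. By \eqref{far} and Assumption~\ref{R}(2) for the integer $\lceil p(t)\rceil$, we have $p(t)\mathscr L^\theta v_i(x)\ge-L(t,\omega,\theta)-p'(t)$.
\end{itemize}
This proves \eqref{key}.

Now put $w=\frac1n\sum_{i=1}^nv_i$ and
\[
Y_t:=p(t)w(X_t)+\int_0^t\Bigl(L(s,X,\theta_s)+\frac{C_1p(1)}n|\theta_s|_{1+|X_s|}\Bigr)\dd s .
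\]
The annuli in \eqref{key} are disjoint. Averaging \eqref{key} over $i$ and applying It\^o's formula, we see that $Y$ is a nonnegative local submartingale. By Assumption~\ref{R}(1), $\sup_tY_t$ is integrable, so $Y$ is a submartingale. On $\{\|X\|>2r_n\}$ we have $\sup_tY_t\ge k$. Doob's inequality yields
\[
k\,\PP(\|X\|>2r_n)\le\E[Y_1]\le1+C+\frac{C_1p(1)}n\Bigl(KC+\int_0^1\gamma(t)\,\dd t\Bigr).
\]
For $n$ large, $\PP(\|X\|>2r_n)\le(C+2)/k$ throughout the family. Since $k$ is arbitrary, $L$ is confining.
\end{proof}

\subsection{An enlarged space}\label{s32}
A measure $\kappa\in\mathcal P(\T)$ with $\int|\theta|\,\dd\kappa<\infty$ has a barycentre $\bary\kappa\in\T$, obtained by integrating $b$, $c$ and $F$. It satisfies
\[
|\bary\kappa|\le\int|\theta|\,\dd\kappa,\qquad\varphi(\bary\kappa)=\int\varphi\,\dd\kappa,\qquad\psi_{\bary\kappa}=\int\psi_\theta\,\dd\kappa.
\]
If $g:\T\to[0,+\infty]$ is convex and lower semicontinuous, then
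\begin{equation}\label{jensen}
g(\bary\kappa)\le\int g\,\dd\kappa .
\end{equation}
Indeed, let $\theta^1,\theta^2,\dots$ be independent with law $\kappa$. The strong law of large numbers, applied to the coordinates of $\varphi$, shows that $\frac1n\sum_{j\le n}\theta^j\to\bary\kappa$ a.s. Hence $g(\bary\kappa)\le\liminf_n\frac1n\sum_{j\le n}g(\theta^j)=\int g\,\dd\kappa$.

Let $\mathcal Y\subseteq\mathcal P([0,1]\times\T)$ be the closed set of measures whose first marginal is Lebesgue measure. The enlarged space is the Polish space $\overline\Omega:=\Omega\times\mathcal Y$, with coordinates $(X,M)$. Let $\overline{\mathcal F}_t$ be generated by $X_s$ and $M([0,s]\times B)$, for $s\le t$ and Borel $B\subseteq\T$. This $\sigma$-field is countably generated. Set
\[
I:=\int L(t,X,\theta)\,M(\dd t,\dd\theta),\qquad A_t:=\int_{[0,t]\times\T}|\theta|\,\dd M .
\]
On $\{A_1<\infty\}$ define, for $u\in\R^d$ and $\varrho>0$,
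\[
N^u_t:=e^{iu\cdot X_t}-\int_{[0,t]\times\T}e^{iu\cdot X_s}\psi_\theta(u)\,M(\dd s,\dd\theta),\qquad\sigma_\varrho:=\inf\{t:t+A_t\ge\varrho\}\wedge1 .
\]

A \emph{relaxed plan} is a measure $\overline\PP\in\mathcal P(\overline\Omega)$ under which $A_1<\infty$ a.s.\ and every $N^u$ is a local martingale for the usual augmentation of $(\overline{\mathcal F}_t)$. Its cost is $\E^{\overline\PP}[I]$. The process $N^u_{\cdot\wedge\sigma_\varrho}$ is bounded by a constant depending only on $u$ and $\varrho$. The local martingale property is therefore equivalent to
\begin{equation}\label{test}
\E^{\overline\PP}\bigl[\xi\,(N^u_{t\wedge\sigma_\varrho}-N^u_{s\wedge\sigma_\varrho})\bigr]=0
\end{equation}
for all $u$, $\varrho$, $s<t$ and bounded $\overline{\mathcal F}_s$-measurable $\xi$. By dominated convergence and right-continuity, it suffices to check \eqref{test} for $u\in\mathbb Q^d$, for $\varrho$ in an unbounded set, and for $s<t$ in a dense subset of $[0,1]$ containing $1$. It also suffices to take $\xi$ in a multiplicative class which contains $1$ and generates $\overline{\mathcal F}_s$. In particular, countably many of the linear conditions \eqref{test} imply all of them, and the relaxed plans form a convex set.

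\begin{lem}\label{lift}
Let Assumption~\ref{L} hold.
\begin{itemize}
\item[(1)] Every plan gives a relaxed plan with the same law of $X$ and the same cost.
\item[(2)] Every relaxed plan gives a plan with the same law of $X$ and no larger cost.
\item[(3)] If $\pi\in\Pi(\mu_0,\mu_1)$ and $\lambda_1\in C_b(\R^d)$, then $\mu_0(\lambda_0^{\lambda_1})\le J(\pi)+\mu_1(\lambda_1)$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Take the law of $(X,\dd t\,\delta_{\theta_t}(\dd\theta))$. It satisfies \eqref{test} by \eqref{MP}.

(2) The coordinates of $U_t=\int_{[0,t]\times\T}\varphi\,\dd M$ are continuous and adapted. Hence the coordinatewise upper limit of $n(U_t-U_{(t-1/n)^+})$ is predictable. Let $\theta_t$ be its preimage under $\varphi$ when this exists, and $0$ otherwise. Fix a point with $A_1<\infty$ and disintegrate $M=\dd t\,M_t(\dd\theta)$. Lebesgue's differentiation theorem gives $\theta_t=\bary M_t$ for almost every $t$. Thus $\int_0^1|\theta_t|\,\dd t\le A_1$ and the process \eqref{MP} equals $N^u$, so $(X,\theta)$ is a plan on $\overline\Omega$. By \eqref{jensen}, $\int_0^1L(t,X,\theta_t)\,\dd t\le I$.

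(3) Let $\overline\PP$ be the relaxed plan from (1), and let $\overline\PP_x$ be its conditional law given $X_0=x$. In \eqref{test} we may multiply $\xi$ by any bounded Borel function of $X_0$. As countably many conditions suffice, $\overline\PP_x$ is a relaxed plan starting at $x$ for $\mu_0$-a.e.\ $x$. By (2), $\lambda_0^{\lambda_1}(x)\le\E^{\overline\PP_x}[I+\lambda_1(X_1)]$ for these $x$. Now integrate with respect to $\mu_0$.
\end{proof}

The next lemma returns to the filtration of $X$. Causality is used only here.

\begin{lem}\label{project}
Let $L$ be causal and satisfy Assumption~\ref{L}. Let $\pi$ be a plan such that $\E\int_0^1|\theta_t|\one_{\{|X_t|\le k\}}\dd t<\infty$ for every $k$. Then the law of $X$ defines a canonical plan of cost at most $J(\pi)$.
\end{lem}

\begin{proof}
For $t>0$, let $\omega^{t-}$ be the path equal to $\omega$ on $[0,t)$ and to $\omega_{t-}$ on $[t,1]$. The map $(t,\omega)\mapsto(t,\omega^{t-})$ is $\mathbb F$-predictable, and $\omega^{t-}=\omega_{\cdot\wedge t}$ for all but countably many $t$. Under $\dd t\otimes\PP$, let $\kappa_t$ be the conditional law of $\theta_t$ given $(t,X^{t-})$. The set $\{|X_{t-}|\le k\}$ is determined by $(t,X^{t-})$, so
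\[
\E\int_0^1\one_{\{|X_t|\le k\}}\int|\theta|\,\kappa_t(\dd\theta)\,\dd t<\infty\qquad\text{for every }k.
\]
Hence $\hat\theta_t:=\bary\kappa_t$ is defined almost everywhere; we set it equal to $0$ elsewhere. It is a predictable functional of $X$, and $\int_0^1|\hat\theta_t|\,\dd t<\infty$ a.s.

Let $\tau=\inf\{t:|X_t|>k\}\wedge1$, let $s<t$, and let $\xi$ be a bounded measurable function of $X_{\cdot\wedge s}$. Stopped at $\tau$, the process \eqref{MP} has an integrable supremum and is a martingale. Moreover, $\xi\one_{\{s<r\le t\wedge\tau\}}e^{iu\cdot X_{r-}}$ is a Borel function of $(r,X^{r-})$. Therefore
\begin{align*}
\E\bigl[\xi(e^{iu\cdot X_{t\wedge\tau}}-e^{iu\cdot X_{s\wedge\tau}})\bigr]
&=\E\Bigl[\xi\int_{s\wedge\tau}^{t\wedge\tau}e^{iu\cdot X_r}\psi_{\theta_r}(u)\,\dd r\Bigr]\\
&=\E\Bigl[\xi\int_{s\wedge\tau}^{t\wedge\tau}e^{iu\cdot X_r}\psi_{\hat\theta_r}(u)\,\dd r\Bigr].
\end{align*}
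By right-continuity and \eqref{MP}, $X$ has characteristics $\hat\theta$ in its own augmented filtration. Finally, \eqref{jensen} gives, almost everywhere,
\[
L(t,X,\hat\theta_t)\le\int L(t,X,\theta)\,\kappa_t(\dd\theta)=\int L_0(t,X^{t-},\theta)\,\kappa_t(\dd\theta)+G(t,X).
\]
The right-hand side has $\dd t\otimes\PP$-integral $J(\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main1}}\label{s33}
We use the lower semicontinuity theorem for Young measures in the following form; see \cite{Balder}, \cite{JM} and \cite[Section~2.1]{CRV}.

\begin{thm}\label{young}
Let $E$ be Polish, and let $m^n\to m$ in $\mathcal P([0,1]\times E)$, all first marginals being Lebesgue measure. If $g:[0,1]\times E\to[0,+\infty]$ is Borel and $g(t,\cdot)$ is lower semicontinuous for almost every $t$, then $m(g)\le\liminf_nm^n(g)$.
\end{thm}

\begin{prop}\label{compact}
Let Assumptions~\ref{L} and~\ref{C} hold. Let $\pi^n$ be plans with $\sup_nJ(\pi^n)<\infty$ such that $(\|X^n\|)_n$ is bounded in probability. Then there is a plan $\pi$ with $J(\pi)\le\liminf_nJ(\pi^n)$ such that a subsequence of $(X^n)$ converges in law to $X$.
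\end{prop}

\begin{proof}
We may assume that $J(\pi^n)$ converges. Put $M^n=\dd t\,\delta_{\theta^n_t}(\dd\theta)$, and write $I^n$, $A^n$, $N^{u,n}$, $\sigma^n_\varrho$ for the functionals of Subsection~\ref{s32} evaluated at $(X^n,M^n)$. The sequence $(I^n)$ is bounded in $L^1$.

\smallskip
\noindent\textit{Step 1: tightness of $(X^n)$.} On $\{\|X^n\|\le k\}$, Assumption~\ref{C} gives
\[
A^n_t-A^n_s\le\frac1k\Bigl(I^n+\int_s^ta_k(r)\,\dd r\Bigr),\qquad s<t .
\]
So $(A^n_1)$ is bounded in probability. Choosing first $k$ large and then $\delta$ small, we also obtain
\begin{equation}\label{modulus}
\lim_{\delta\downarrow0}\sup_n\PP\Bigl(\sup_{|t-s|\le\delta}|A^n_t-A^n_s|\ge\eta\Bigr)=0\qquad\text{for every }\eta>0.
\end{equation}
Let $\sigma\le\tau\le(\sigma+\delta)\wedge1$ be stopping times, and let $\varepsilon>0$. Set
\[
\tau'=\tau\wedge\inf\{t\ge\sigma:A^n_t-A^n_\sigma\ge\eta\text{ or }|X^n_t-X^n_\sigma|>\varepsilon\}.
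\]
For $f(y)=1-e^{-|y|^2}$, It\^o's formula and \eqref{basic} give $\E[f(X^n_{\tau'}-X^n_\sigma)]\le C_0\|f\|_{C^2}\eta$. Hence
\[
\PP\Bigl(\sup_{\sigma\le t\le\tau}|X^n_t-X^n_\sigma|>\varepsilon\Bigr)\le\frac{C_0\|f\|_{C^2}\,\eta}{1-e^{-\varepsilon^2}}+\PP(A^n_\tau-A^n_\sigma\ge\eta).
\]
By \eqref{modulus}, Aldous' criterion \cite[Theorem~VI.4.5]{JS} applies to the processes $X^n_{\cdot\wedge1}$. The case $\sigma=1-\delta$, $\tau=1$ shows that no limit point jumps at time $1$. So $(X^n)$ is tight in $\Omega$.

\smallskip
\noindent\textit{Step 2: tightness of $(M^n)$.} For $R\ge1$ we have
\[
|\psi_\theta(u)|\le8R(|u|+|u|^2)|\theta|+2F(|z|>R).
\]
Consequently, for any $\varrho>0$ and any sequence $R_j\ge1$, the exponents of the triplets in
\begin{equation}\label{Kset}
\{\theta:|\theta|\le\varrho,\ F(|z|>R_j)\le1/j\text{ for all }j\in\N\}
\end{equation}
are equicontinuous at $0$. The corresponding laws are tight, so this set is relatively compact in $\T$.

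Let $T$ be the first time at which $|\Delta X^n|>R$. By the definition of the compensator, $\E\int_0^{T\wedge1}F^n_t(|z|>R)\,\dd t=\PP(T\le1)$. It follows that
\[
\E\int_0^1\bigl(1\wedge F^n_t(|z|>R)\bigr)\dd t\le2\PP(T\le1)\le2\PP(\|X^n\|>R/2).
\]
Also $\E\int_0^1\one_{\{|\theta^n_t|>\varrho\}}\dd t\le\PP(A^n_1>\varrho^{1/2})+\varrho^{-1/2}$. We can therefore choose $\varrho$ and $(R_j)$ so that the expected time spent by $\theta^n$ outside the set \eqref{Kset} is as small as we wish, uniformly in $n$. Thus the mean measures $\E[M^n]$ are tight, which implies that the laws of $M^n$ are tight.

\smallskip
\noindent\textit{Step 3: identification of the limit.} By Skorokhod's representation theorem we may assume, along a subsequence, that $(X^n,M^n,I^n)$ converges a.s.\ in $\overline\Omega\times\R$. Let $(X,M)$ be the limit of the first two components, and let $I$, $A$, $N^u$, $\sigma_\varrho$ refer to $(X,M)$.

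Fix a sample point at which convergence holds. Then $\sup_nI^n$ and $\sup_n\|X^n\|$ are finite, and hence so is $\sup_nA^n_1$. For $k\ge\sup_n\|X^n\|$ and $j,\varrho>0$, Assumption~\ref{C} gives
\[
\int_{\{|\theta|>\varrho\}}|\theta|\,\dd M^n\le\frac1k\Bigl(I^n+\int_{\{a_k>j\}}a_k(t)\,\dd t+\frac{jA^n_1}\varrho\Bigr).
\]
Letting $\varrho$, $j$ and $k$ tend to infinity in this order, we see that $|\theta|$ is uniformly integrable with respect to $(M^n)$. Hence $A_1<\infty$ and $A^n_t\to A_t$ for every $t$. Since $t+A_t$ is continuous and strictly increasing, $\sigma^n_\varrho\to\sigma_\varrho$.

If $s_n\to s$ and $X$ is continuous at $s$, then $X^n_{s_n}\to X_s$. By the extended continuous mapping theorem and uniform integrability,
\begin{equation}\label{intconv}
\int_{[0,t_n]\times\T}e^{iu\cdot X^n_s}\psi_\theta(u)\,\dd M^n\to\int_{[0,t]\times\T}e^{iu\cdot X_s}\psi_\theta(u)\,\dd M\qquad\text{whenever }t_n\to t.
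\end{equation}
The random set $\{t+A_t:\Delta X_t\ne0\text{ or }t=1\}$ is countable. By Fubini's theorem, almost every $\varrho>0$ lies outside it almost surely. Fix such a $\varrho$. Then a.s.\ either $\sigma_\varrho<1$ and $X$ is continuous at $\sigma_\varrho$, or $\sigma^n_\varrho=1$ for all large $n$. Let $D$ be the dense set consisting of $0$, $1$ and the times at which $X$ is a.s.\ continuous. For $t\in D$ we obtain $X^n_{t\wedge\sigma^n_\varrho}\to X_{t\wedge\sigma_\varrho}$ a.s. By \eqref{intconv},
\[
N^{u,n}_{t\wedge\sigma^n_\varrho}\to N^u_{t\wedge\sigma_\varrho}\qquad\text{a.s.\ and boundedly.}
\]
Let $s<t$ belong to $D$. Let $\xi$ be a bounded continuous function of finitely many of the variables $X_r$ and $\int_{[0,r]\times\T}g(\theta)\,\dd M$, where $r\in D\cap[0,s]$ and $g\in C_b(\T)$. These functions form a multiplicative class generating $\overline{\mathcal F}_s$, and $\xi(X^n,M^n)\to\xi(X,M)$ a.s. Thus \eqref{test} passes to the limit, and the law of $(X,M)$ is a relaxed plan.

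\smallskip
\noindent\textit{Step 4: the cost.} Fix again a sample point, and put $X^\infty=X$ and $E=\T\times(\N\cup\{\infty\})$. By Assumption~\ref{L} for the countably many paths $X^n$, the function $g(t,\theta,n)=L(t,X^n,\theta)$ is lower semicontinuous on $E$ for almost every $t$. Theorem~\ref{young}, applied to $M^n\otimes\delta_n\to M\otimes\delta_\infty$, gives $I\le\liminf_nI^n$. By Fatou's lemma, $\E[I]\le\lim_nJ(\pi^n)$. Lemma~\ref{lift}(2) now provides the required plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
By Lemma~\ref{lift}, $V(\mu_0,\mu_1)$ is the infimum of $\E^{\overline\PP}[I]$ over the relaxed plans with marginals $\mu_0,\mu_1$. Relaxed plans form a convex set, on which the cost and the marginals are affine. Hence $V$ is convex.

Let $(\mu_0^n,\mu_1^n)\to(\mu_0,\mu_1)$ with $V(\mu^n_0,\mu^n_1)\le C<\infty$, and choose $\pi^n\in\Pi(\mu^n_0,\mu^n_1)$ with $J(\pi^n)\le C+1/n$. By Proposition~\ref{confine}, $(\|X^n\|)$ is bounded in probability. Proposition~\ref{compact} gives a plan $\pi$ with $J(\pi)\le C$, and $\pi\in\Pi(\mu_0,\mu_1)$ because evaluation at the endpoints is continuous. So the sublevel sets of $V$ are closed. Taking constant marginals and $C=V(\mu_0,\mu_1)$ gives a minimiser.
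\end{proof}

\begin{rem}\label{only}
Assumption~\ref{R} was used only to show that $L$ is confining. Theorems~\ref{main1} and~\ref{main2} therefore hold for every confining cost satisfying Assumptions~\ref{L} and~\ref{C}.
\end{rem}

\section{Sharpness of the assumptions}\label{s4}
We first identify the exact growth condition. We then show that confinement is necessary for each individual cost, and finally that causality cannot be omitted from the last part of Theorem~\ref{main2}. In the examples, $\R$ is identified with the first coordinate axis of $\R^d$.

\subsection{The growth threshold}
By a \emph{Young function} we mean a convex function $[0,\infty)\to[0,\infty)$ which vanishes at $0$ and nowhere else. Put $\Lambda(\theta):=F(|z|>1)$. For Young functions $\Psi$ and $\Phi$, let $\mathcal C(\Psi,\Phi)$ be the class of costs which satisfy Assumption~\ref{L} and
\begin{equation}\label{class}
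L(t,\omega,\theta)\ge\Psi\bigl(|\theta|-\Lambda(\theta)\bigr)+\Phi\bigl(\Lambda(\theta)\bigr).
\end{equation}

\begin{thm}\label{sharp}
In every dimension $d\ge1$, the following are equivalent.
\begin{itemize}
\item[(1)] $V=\mathcal V$ for every $L\in\mathcal C(\Psi,\Phi)$.
\item[(2)] For every $L\in\mathcal C(\Psi,\Phi)$, the infimum in \eqref{SOT} is attained whenever it is finite.
\item[(3)] $V$ is lower semicontinuous for every $L\in\mathcal C(\Psi,\Phi)$.
\item[(4)] $\Psi$ and $\Phi$ satisfy \eqref{threshold}.
\end{itemize}
The equivalence remains true if only causal costs and canonical plans are considered.
\end{thm}

\begin{proof}
Put $r_j=\Phi^{-1}(2^j)$ for $j\ge0$. As in the theory of quasi-analytic classes (see \cite{Koosis}), the logarithmic integral can be compared with a series:
\[
\sum_{j\ge1}\frac1{r_j}=\int_0^\infty\frac{\#\{j\ge1:r_j\le r\}}{r^2}\,\dd r=\int_0^\infty\frac{\lfloor\log_2^+\Phi(r)\rfloor}{r^2}\,\dd r .
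\]
So the second condition in \eqref{threshold} says that $\sum_j1/r_j=\infty$.

\smallskip
\noindent\textit{Sufficiency.} Assume (4). Let $\Phi^*(p)=\sup_{r\ge0}\{pr-\Phi(r)\}$ and $H=1+\Phi^*$. By convexity, the numbers $s_j=2^j/r_j$ are nondecreasing and $\Phi(r)\ge s_jr$ for $r\ge r_j$. Hence $\Phi^*(s_j)\le s_jr_j=2^j$, and $H\le2^{j+1}$ on $[0,s_j]$. Therefore
\[
\int_{s_0}^{s_n}\frac{\dd p}{H(p)}\ge\sum_{j=1}^n\frac{s_j-s_{j-1}}{2^{j+1}}\ge\frac14\sum_{j=1}^n\frac1{r_j}-\frac1{4r_0}\longrightarrow\infty .
\]
In particular $s_n\to\infty$, so $H$ is finite and continuous, and it satisfies \eqref{osgood}. The conjugate $\Psi^*$ is finite because $\Psi$ is superlinear.

For $L\in\mathcal C(\Psi,\Phi)$, Young's inequality gives
\[
k|\theta|\le L+\Psi^*(k)+\Phi^*(k),\qquad p\Lambda(\theta)\le L+H(p).
\]
The first bound and \eqref{basic} give Assumptions~\ref{C} and~\ref{R}(1), with a constant $\gamma\ge1$. The second gives Assumption~\ref{R}(2) with $R(p,r)=r+2$. Theorems~\ref{main1} and~\ref{main2} yield (1)--(3), in both formulations.

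\smallskip
\noindent\textit{Necessity of the condition on $\Phi$.} Suppose that $\sum_j1/r_j<\infty$. Choose rationals $q_n\in[1,2]$ with $q_n\to\sqrt2$, and consider the closed set
\[
S:=\{n,\ -n,\ n+q_n: n\in\N,\ n\ge2\}\subseteq\mathbb Q .
\]
The triplets $(0,0,F)$ with $F$ a finite measure on $S$ form a closed convex subset of $\T$. On this set let
\begin{equation}\label{example}
L(t,\omega,\theta):=\Phi(F(S))+\int|z|^{-1}F(\dd z),
\end{equation}
and let $L=+\infty$ elsewhere. Then $L\in\mathcal C(\Psi,\Phi)$. Under a plan of finite cost, $X$ moves only by finitely many jumps, all in $S$. Hence $V(\delta_0,\delta_{\sqrt2})=+\infty$.

We now force two jumps at bounded cost. Choose $j_0$ with $t_*:=\sum_{j\ge j_0}1/r_j\le\frac12$. Split $[0,t_*)$ into consecutive intervals of lengths $1/r_j$, $j\ge j_0$, and let $\alpha(t)=r_j$ on the interval with index $j$. Let $T$ be a random time with $\PP(T>t)=\exp(-\int_0^t\alpha)$ for $t<t_*$. Each interval contributes $1$ to $\int\alpha$, so $0<T<t_*$ a.s., and
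\[
\beta:=\E\int_0^T\Phi(\alpha(t))\,\dd t\le\sum_{j\ge j_0}\frac{2^je^{-(j-j_0)}}{r_j}<\infty .
\]
Let $T'$ be an independent copy of $T$, and let $z_1,z_2\in S$. In its own augmented filtration, $X_t=z_1\one_{\{t\ge T\}}+z_2\one_{\{t\ge1/2+T'\}}$ is a plan with $b=0$, $c=0$ and
\[
F_t=\one_{\{t\le T\}}\alpha(t)\,\delta_{z_1}+\one_{\{1/2<t\le1/2+T'\}}\alpha(t-\tfrac12)\,\delta_{z_2}.
\]
Its cost is $2\beta+|z_1|^{-1}+|z_2|^{-1}\le2\beta+1$. Taking $z_1=n+q_n$ and $z_2=-n$ gives $V(\delta_0,\delta_{q_n})\le2\beta+1$, so (3) fails. Moreover $\lambda_0^{\lambda_1}(0)\le2\beta+1+\lambda_1(q_n)$ for all $n$ and $\lambda_1\in C_b(\R^d)$. Hence $\mathcal V(\delta_0,\delta_{\sqrt2})\le2\beta+1$, and (1) fails.

Taking $z_1=3$ and $z_2=-2$ shows that $V(\delta_0,\delta_1)<\infty$. Let $\pi\in\Pi(\delta_0,\delta_1)$ have finite cost. Since $1\notin S\cup\{0\}$, the process $X$ jumps at least twice; let $T_1<T_2$ be its first two jump times. On the same filtered space and for $n\ge2$, the process $(n+1)\one_{\{t\ge T_1\}}-n\one_{\{t\ge T_2\}}$ is a plan $\pi^n\in\Pi(\delta_0,\delta_1)$, with jump kernel
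\[
F_t(S)\bigl(\one_{\{t\le T_1\}}\delta_{n+1}+\one_{\{T_1<t\le T_2\}}\delta_{-n}\bigr).
\]
For $n$ large,
\[
J(\pi^n)\le\E\int_0^1\Phi(F_t(S))\,\dd t+\frac2n<\E\int_0^1\Phi(F_t(S))\,\dd t+\E\sum_{t:\,\Delta X_t\ne0}\frac1{|\Delta X_t|}=J(\pi).
\]
So no plan is optimal, and (2) fails.

\smallskip
\noindent\textit{Necessity of the condition on $\Psi$.} If $\Psi$ is not superlinear, then $\Psi(r)\le Kr$ for some $K>0$. Let $x$ denote the first coordinate of $\omega_t$. For $\theta=(b,0,0)$ with $b\in[0,\infty)$, set
\[
L(t,\omega,\theta):=K(1+t)b+\one_{\{t>0,\,x<1\}}\Bigl(\Bigl(\frac b{1-x}-\frac1t\Bigr)^+\Bigr)^2,
\]
and let $L=+\infty$ for all other $\theta$. Then $L\in\mathcal C(\Psi,\Phi)$, and plans of finite cost have nondecreasing, absolutely continuous paths.

Let $y\in(0,1)$. Every plan in $\Pi(\delta_0,\delta_y)$ costs strictly more than $Ky$. For $\varepsilon\in(0,1)$ and $a=y/(\varepsilon(1-y))$, the path $x(t)=1-(1+a(t\wedge\varepsilon))^{-1}$ runs from $0$ to $y$ and satisfies $x'/(1-x)\le1/t$. Its cost is at most $K(1+\varepsilon)y$. Hence $V(\delta_0,\delta_y)=Ky$ is not attained, and (2) fails.

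A nondecreasing, absolutely continuous path from $0$ to $1$ first reaches $1$ at some time $\tau>0$. On $[\tau/2,\tau)$, the function $-\log(1-x(t))$ is unbounded and its derivative is at most $2/\tau+\sqrt L$. So $\int_0^1L\,\dd t=\infty$ along this path, and $V(\delta_0,\delta_1)=+\infty$. Letting $y\uparrow1$ shows that (3) fails and, as above, that $\mathcal V(\delta_0,\delta_1)\le K$. So (1) fails too.

Both counterexamples are causal. By \eqref{class}, their plans of finite cost satisfy $\E\int_0^1|\theta_t|\,\dd t<\infty$. By Lemma~\ref{project}, they are also counterexamples for canonical plans.
\end{proof}

\begin{rem}
The cost \eqref{example} depends on neither $t$ nor $\omega$. It is finite and continuous on a closed convex set which satisfies \eqref{J}. With $\Phi(r)=r^2$, it shows that \eqref{B} cannot be replaced by quadratic coercivity in the duality theorems of \cite{LN,HL}.
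\end{rem}

\subsection{A criterion for a single cost}
Theorem~\ref{sharp} concerns classes of costs. For an individual cost we use the following variant of James' theorem, due to Saint Raymond \cite[Theorem~2.4]{SR}; see also \cite{PT}. Deducing compactness from attainment in this way is a familiar idea in the theory of risk measures \cite{JST}.

\begin{thm}\label{james}
Let $E$ be a Banach space and let $f:E\to\R\cup\{+\infty\}$ be proper. If $f-y$ attains its infimum for every $y\in E^*$, then the sublevel sets of $f$ are relatively weakly compact.
\end{thm}

\begin{thm}\label{criterion}
Under Assumptions~\ref{L} and~\ref{C}, the following are equivalent.
\begin{itemize}
\item[(1)] $L$ is confining.
\item[(2)] For every bounded continuous $G:\Omega\to[0,\infty)$, the value function of the cost $L+G$ is lower semicontinuous, and the infimum defining it is attained whenever it is finite.
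\end{itemize}
In this case duality holds for each of the costs $L+G$.
\end{thm}

\begin{proof}
If $L$ is confining, then so is $L+G$. Remark~\ref{only} gives (2) and duality.

Suppose that (2) holds and (1) fails. Then there are $C,\varepsilon>0$ and plans $\pi^n$ with $J(\pi^n)\le C$ and $\PP(\|X^n\|>n)\ge\varepsilon$, whose marginals converge to some $(\mu_0,\mu_1)$. Put $C'=2C/\varepsilon$ and, for $R\in\N$,
\[
G_R(\omega):=C'\min\{1,(R+1-\|\omega\|)^+\}.
\]
For $n>R$, the $(L+G_R)$-cost of $\pi^n$ is at most $C+C'(1-\varepsilon)=C'(1-\varepsilon/2)$. By (2), some $\pi_R\in\Pi(\mu_0,\mu_1)$ obeys the same bound. Hence
\begin{equation}\label{escape}
J(\pi_R)\le C'\qquad\text{and}\qquad\PP(\|X\|>R)\ge\varepsilon/2\ \text{ under }\pi_R .
\end{equation}

The tent functions $\phi_j(s)=(1-|s-j|)^+$, $j=0,1,\dots$, form a partition of unity on $[0,\infty)$. Define $q(\pi)=(\E[\phi_j(\|X\|)])_{j\ge0}\in\ell^1$ and
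\[
f(q):=\inf\{J(\pi):\pi\in\Pi(\mu_0,\mu_1),\ q(\pi)=q\},\qquad q\in\ell^1 .
\]
This function is proper by \eqref{escape}. For $y\in\ell^\infty$, the function $G(\omega)=\sum_j(\|y\|_\infty-y_j)\phi_j(\|\omega\|)$ is bounded, continuous and nonnegative. The $(L+G)$-cost of a plan is $J(\pi)-\langle y,q(\pi)\rangle+\|y\|_\infty$. By (2) it has a minimiser $\pi^*$ in $\Pi(\mu_0,\mu_1)$, and then $q(\pi^*)$ minimises $f-y$. By Theorem~\ref{james} and Schur's theorem, $\{f\le C'\}$ is relatively norm compact in $\ell^1$, so its elements have uniformly small tails. But \eqref{escape} gives $f(q(\pi_R))\le C'$ and $\sum_{j\ge R}q_j(\pi_R)\ge\varepsilon/2$ for every $R$, a contradiction.
\end{proof}

\subsection{Anticipative costs}
Let $\theta^\alpha=(0,0,\alpha\delta_2+(1-\alpha)\delta_3)$ and $\Theta=\{\theta^\alpha:\alpha\in[0,1]\}$. Define
\[
L(t,\omega,\theta^\alpha):=(1-\alpha)(1-|\omega_1-2|)^++\alpha(1-|\omega_1-3|)^+,
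\]
and $L=+\infty$ off $\Theta$. The set $\Theta$ is closed and convex and satisfies \eqref{B} and \eqref{J}. On $\Theta$, the cost is bounded, continuous, independent of $t$ and affine in $\theta$.

\begin{prop}\label{anticip}
Let $P$ be a Poisson process of rate $1$, and let $\mu_1$ be the average of the laws of $2P_1$ and $3P_1$. Then $V^{\rm can}(\delta_0,\mu_1)\ge1/(4e)$, whereas the dual value computed with canonical plans is $0$.
\end{prop}

\begin{proof}
The laws of $2P$ and $3P$ are canonical plans of cost $0$. Hence $\lambda_0^{\lambda_1}(0)\le\mu_1(\lambda_1)$ for every $\lambda_1$, with equality for $\lambda_1=0$. So the dual value is $0$.

Consider a canonical plan in $\Pi(\delta_0,\mu_1)$ with characteristics $\theta^{\alpha_t}$. Its jump times form a Poisson process of rate $1$. Since $\alpha$ is predictable, it agrees with a deterministic function $a$ up to the first jump. The probability of exactly one jump, occurring in $\dd s$, is therefore $e^{-1}a(s)\,\dd s$ for size $2$ and $e^{-1}(1-a(s))\,\dd s$ for size $3$. From $\mu_1(\{2\})=e^{-1}/2$ we get $\int_0^1a=\frac12$. Counting only the cost incurred before the jump on these events, we find
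\begin{align*}
J(\pi)&\ge e^{-1}\int_0^1\!\!\int_0^s\bigl[a(s)(1-a(t))+(1-a(s))a(t)\bigr]\dd t\,\dd s\\
&=e^{-1}\int_0^1a(s)\,\dd s\int_0^1(1-a(t))\,\dd t=\frac1{4e}.\qedhere
\end{align*}
\end{proof}

Thus \cite[Theorem~2.16]{LN} and \cite[Theorems~2.5 and~2.6]{HL} need a non-anticipativity hypothesis. It enters when the characteristics are projected onto the filtration of $X$, as in \cite[Lemma~3.1(3)]{HL}. For causal costs, those theorems are special cases of Theorems~\ref{main1} and~\ref{main2}, by Remark~\ref{compare}.

\section{Applications}\label{s5}
We close with several situations which lie outside \eqref{B} and \eqref{J}.

\subsection{Constraints of linear growth and entropic costs}
\begin{cor}\label{examples}
Let $L$ satisfy Assumption~\ref{L}. The conclusions of Theorems~\ref{main1} and~\ref{main2} hold in each of the following cases, where $C$ is a constant and $\Psi$ is a superlinear Young function.
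\begin{itemize}
\item[(1)] There is an integrable $\gamma\ge0$ with $|\theta|_{1+|\omega_t|}\le\gamma(t)$ whenever $L(t,\omega,\theta)<\infty$.
\item[(2)] $L+C\ge\Psi(|\theta|)$ and $L+C\ge\int_{\{|z|>1\}}\chi(|z|)\,F(\dd z)$, where $\chi\ge0$ increases to infinity, however slowly.
\item[(3)] $L+C\ge\Psi(|\theta|)$, and there is a L\'evy measure $F^0$ such that $L<\infty$ implies $F=YF^0$ with $\int(Y\log Y-Y+1)\,\dd F^0\le L+C$.
\end{itemize}
\end{cor}

\begin{proof}
In each case Assumptions~\ref{C} and~\ref{R}(1) follow from \eqref{basic} and Young's inequality. It remains to check Assumption~\ref{R}(2). Note that $|x+z|\le r$ implies $|z|\ge|x|-r$.

In case (1), if $|x|\ge2r+1$, such $z$ satisfy $|z|\ge(1+|x|)/2$. Their $F$-measure is at most $4|\theta|_{1+|x|}$, so we may take $H(p)=1+4p$. In case (2), $pF(|z|\ge\varrho)\le L+C$ as soon as $\varrho>1$ and $\chi(\varrho)\ge p$. In case (3), the inequality $pY\le(Y\log Y-Y+1)+e^p-1$ gives
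\[
pF(|z|\ge\varrho)\le L+C+(e^p-1)F^0(|z|\ge\varrho),
\]
and the last term is at most $1$ for large $\varrho$. In these two cases a constant $H$ works.
\end{proof}

Case (1) includes every closed convex $\Theta\subseteq\T$ with $\sup_\Theta|\theta|<\infty$. An example is the set of all $(0,0,F)$ with $F$ a subprobability measure on $\{|z|\ge1\}$, for which the admissible laws starting at $0$ are not tight. Case (3) contains the jump part of the relative entropy with respect to a L\'evy process, with no moment condition on the reference measure.

\subsection{Markovian optimal plans}
\begin{cor}
Let $L(t,\omega,\theta)=\ell(t,\omega_t,\theta)$, where $\ell$ is Borel, lower semicontinuous in $(x,\theta)$ and convex in $\theta$. Suppose that Assumptions~\ref{C} and~\ref{R} hold and that $|\theta|\le KL+\gamma(t)$. If $V(\mu_0,\mu_1)<\infty$, then some optimal plan has characteristics $\hat\theta(t,X_{t-})$ for a Borel function $\hat\theta:[0,1]\times\R^d\to\T$.
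\end{cor}

\begin{proof}
An optimal plan satisfies $\E\int_0^1|\theta_t|\,\dd t<\infty$. Under this condition, the mimicking theorem of Larsson and Long \cite[Theorem~2.12]{LL} provides a Borel function $\hat\theta$ with $\hat\theta(t,X_t)=\E[\theta_t\mid X_t]$ for almost every $t$. It also provides a plan $\widehat X$ with characteristics $\hat\theta(t,\widehat X_{t-})$ and the same one-dimensional marginals as $X$. By \eqref{jensen},
\[
\E[\ell(t,\widehat X_t,\hat\theta(t,\widehat X_t))]=\E[\ell(t,X_t,\hat\theta(t,X_t))]\le\E[\ell(t,X_t,\theta_t)]
\]
for almost every $t$. Integration in $t$ shows that $\widehat X$ is optimal.
\end{proof}

\subsection{Martingale optimal transport}
For martingales, Doob's inequality takes the place of Assumption~\ref{R}. Let $V^M$ be defined as in \eqref{SOT}, using only plans in which $X$ is a martingale.

\begin{cor}
Let Assumptions~\ref{L} and~\ref{C} hold, and let $\mu_0,\mu_1$ have finite first moments. Then $V^M(\mu_0,\mu_1)$ is attained whenever it is finite, and
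\[
V^M(\mu_0,\mu_1)=\sup\{\mu_0(\phi)-\mu_1(\lambda_1)\}.
\]
The supremum runs over continuous $\phi,\lambda_1$ of at most linear growth such that $\phi(x)\le J(\pi)+\E[\lambda_1(X_1)]$ for every $x$ and every martingale plan $\pi\in\Pi(\delta_x)$.
\end{cor}

\begin{proof}
Add to the definition of a relaxed plan that $X$ is integrable and that $\E^{\overline\PP}[\xi(X_t-X_s)]=0$, with $\xi,s,t$ as in \eqref{test}. These conditions are linear, and again countably many suffice. The proof of Lemma~\ref{lift} therefore applies to martingale plans. It gives the convexity of $V^M$ and the inequality ``$\ge$''.

Consider martingale plans of bounded cost whose marginals converge in the Wasserstein distance $W_1$. Then $\PP(\|X^n\|>R)\le\E|X^n_1|/R$, so Proposition~\ref{compact} applies. The variables $X^n_t$ are conditional expectations of the uniformly integrable variables $X^n_1$, so they are uniformly integrable as well. Hence the added conditions pass to the limit in Step~3 of that proposition. This gives attainment and the $W_1$-lower semicontinuity of $V^M$.

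Finally, pair the signed measures with finite first moment with the continuous functions of at most linear growth. This pairing induces the $W_1$-topology on probability measures. The Fenchel--Moreau argument in the proof of Theorem~\ref{main2} now gives ``$\le$''.
\end{proof}

\end{document}
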